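# The Optimality of Sign Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-based methods are usually analyzed under $\ell_\infty$-smoothness or under the stronger separable smoothness. For methods that see the whole gradient, the two assumptions differ sharply: the best dimension-free rates on convex problems are about $1/T$ and $1/T^2$. We prove that this difference disappears for methods that see only gradient signs. Under separable smoothness, every such method has worst-case error at least $T^{-1-o(1)}$ after $T$ queries. This remains true if it also receives function values and gradient $\ell_1$-norms and has unlimited memory and computation. Sign gradient descent with weight decay attains $1/T$. It is therefore optimal up to a subpolynomial factor, and Nesterov acceleration cannot be obtained from signs, even in Euclidean geometry. The bound holds in dimension $T^8$ for deterministic methods. A version for minimization over the cube holds for randomized methods in sufficiently high dimension.

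## 1 Introduction

We study the minimization of a differentiable convex function $f:\mathbb R^d\to\mathbb R$. Sign gradient descent (signGD) takes steps
$$x_{t+1}=x_t-\alpha_t\operatorname{sign}(\nabla f(x_t)).$$
It needs one bit per gradient coordinate and is a standard model for Adam (Balles & Hennig, 2018; Bernstein et al., 2018). It also has many refinements. One can scale the step by $\|\nabla f\|_1$, search along a line, add momentum to the iterates, or adapt a step size per coordinate as in Rprop (Riedmiller & Braun, 1993). We ask whether any refinement can give an accelerated rate.

**Two Smoothness Assumptions.** Kelner et al. (2014) analyze signGD under $\ell_\infty$-smoothness, $\|\nabla f(x')-\nabla f(x)\|_1\le L\|x'-x\|_\infty$. Bernstein et al. (2018) use *separable smoothness*,
$$f(x')\le f(x)+\nabla f(x)^\top(x'-x)+\tfrac12\textstyle\sum_i l_i(x_i'-x_i)^2. \tag{1}$$
Balles, Pedregosa and Le Roux (2020) showed that separable smoothness implies $\ell_\infty$-smoothness with $L=\sum_i l_i$, and that the existing proofs use nothing more. They concluded that sign-based algorithms cannot exploit the stronger assumption. Their argument concerns the upper bound for one step whose coordinates all have the same magnitude.

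Over many steps the conclusion is far from clear. With exact gradients, the optimal dimension-free rate under $\ell_\infty$-smoothness is $1/T$ up to a logarithm (Guzmán & Nemirovski, 2015), while (1) permits $1/T^2$ (Nesterov, 1983). Adaptive methods attain the faster rate, up to logarithms, without knowing the $l_i$ (Kovalev, 2025; Xie et al., 2025).

**Existing Lower Bounds.** Tao et al. (2026) prove lower bounds for signSGD with a constant step size, and Anikin et al. (2026) analyze a particular sign-based splitting scheme. Basu et al. (2023) bound the number of one-bit queries for nonsmooth problems in terms of the dimension. Vasin & Gasnikov (2026) show that a fixed relative error in the gradient rules out the rate $1/T^2$. Their oracle may perturb the gradient, whereas a sign oracle is truthful and lets an algorithm locate the zeros of every partial derivative. No lower bound that holds for exact gradients can answer our question, since under (1) it cannot exceed order $1/T^2$.

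**Contributions.** We prove that the optimal dimension-free rate of sign-based methods under separable smoothness is $T^{-1-o(1)}$. This turns the conclusion of Balles et al. into a theorem about all algorithms. It also separates signs from gradients quadratically, and the separation extends to Euclidean smoothness and to orthogonalized matrix gradients. The proof uses an adversary that repeatedly revises the magnitudes of *past* gradients while preserving every answer it has given.

## 2 Sign-Based Methods

**Definition 1.** A *sign-based method* makes $T$ adaptive queries and then outputs a point $\hat x$. A query at $x$ returns
$$f(x),\qquad \|\nabla f(x)\|_1,\qquad \operatorname{sign}(\nabla f(x))\in\{-1,0,1\}^d .$$
Queries and output may depend arbitrarily on the earlier answers and on the parameters of the problem class.

This covers all the refinements listed above. It excludes methods that use individual gradient magnitudes, such as Adam, error feedback, or momentum applied before the sign.

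The benchmark is signGD with weight decay,
$$x_0=0,\qquad x_{t+1}=(1-\gamma_t)x_t-\gamma_tR\operatorname{sign}(\nabla f(x_t)),\qquad \gamma_t=\tfrac2{t+2}. \tag{2}$$
This is the Frank–Wolfe method on the cube (see Xie & Li, 2024), so the following guarantee is classical (Frank & Wolfe, 1956).

**Proposition 1.** *If $f$ is convex and satisfies (1) with $\sum_il_i\le L$, then (2) gives*
$$f(x_T)-\min_{\|x\|_\infty\le R}f(x)\le \frac{8LR^2}{T+2}.$$

All proofs are in Appendix A. With exact gradients, Nesterov's method in the norm $(\sum_il_ix_i^2)^{1/2}$ improves this bound to $O(LR^2/T^2)$.

## 3 Separable Smoothness and Acceleration

Below, $C_0$ and $T_0$ are absolute constants and
$$\varepsilon_T=\frac1T\exp\big(-C_0(\ln T)^{4/5}\big)=T^{-1-o(1)}.$$

### 3.1 Deterministic Methods

**Theorem 1.** *Let $T\ge T_0$, $d\ge T^8$ and $L,R>0$. For every deterministic sign-based method there is a convex $f:\mathbb R^d\to\mathbb R$ that satisfies (1) with $l_1=\dots=l_d=L/d$, has a minimizer $x^\star$ with $\|x^\star\|_\infty\le R$, and obeys*
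$$f(\hat x)-f(x^\star)\ge\varepsilon_T\,LR^2,\qquad \|\nabla f(\hat x)\|_1^2\ge\varepsilon_T\,L\,\big(f(0)-f(x^\star)\big).$$

The constants $l_i$ are equal and known to the method, and the queries may lie anywhere. Since the dimension is polynomial in $T$, the theorem excludes every rate $d^{o(1)}LR^2/T^{1+c}$ with $c>0$.

### 3.2 Randomized Methods

For randomized methods we restrict the problem to the cube. We also replace the two real numbers in Definition 1 by an arbitrary message of $\lfloor\sqrt d\rfloor$ bits, computed from $f$ and the queries so far. Such a message can hold the function value and any gradient norms to high precision.

**Theorem 2.** *Let $T\ge T_0$ and $L,R>0$, and let $d$ be sufficiently large in terms of $T$. Consider a randomized method whose $T$ queries and output lie in $[-R,R]^d$, and which receives the gradient signs and such a message at each query. There is a convex $f$ satisfying (1) with $l_i=L/d$ for which, with probability at least $0.9$,*
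$$f(\hat x)-\min_{\|x\|_\infty\le R}f(x)\ge\varepsilon_T\,LR^2 .$$

### 3.3 Consequences

The optimal dimension-free errors on the cube, in units of $LR^2$ and up to factors $T^{o(1)}$, are now as follows.

| | Exact gradients | Signs |
|---|---|---|
| $\ell_\infty$-smooth | $1/T$ | $1/T$ |
| Separably smooth | $1/T^2$ | $1/T$ (this paper) |

The same gap appears for stationarity. Norm-scaled signGD finds a point with $\|\nabla f\|_1^2\le2L(f(0)-f(x^\star))/T$ (Balles et al., 2020). By Theorem 1 this is essentially optimal even for convex, separably smooth functions. On that class, exact gradients give order $1/T^2$ (Kim & Fessler, 2021, applied in the weighted norm).

**Corollary 1.** *Let $T\ge T_0$ and $d\ge T^8$.*

*(a) On convex functions that are $L_2$-smooth in the Euclidean norm and have a minimizer of Euclidean norm at most $R_2$, every deterministic sign-based method has worst-case error at least $\varepsilon_TL_2R_2^2$.*

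*(b) Consider convex functions on $\mathbb R^{d\times d}$ that are $(L/d)$-smooth in the Frobenius norm and have a minimizer of spectral norm at most $R$. Suppose a deterministic method sees the value, the nuclear norm of the gradient, and the factor $UV^\top$ of the gradient's compact SVD. Then its worst-case error is at least $\varepsilon_TLR^2$.*

## 4 Understanding the Lower Bound

Suppose an adversary keeps every gradient of size about $a$ on half of the coordinates, while the function values drop by at most $W$. It can then hide a direction of slope about $a$, which gives relative error about $a^2/W$. Against exact gradients, $W/a^2$ must be of order at least $T^2$, because the algorithm can find points where earlier gradients cancel.

Against signs, the adversary can push past gradients in a common direction so that they no longer cancel. A rare, large push in the opposite direction gives each revision mean zero, which keeps it consistent with the function values. We do this on $k$ time scales. The rare pushes are expensive, but each scale uses only a truncated copy of the scales below it. Their cost is therefore paid once rather than $k$ times, and we obtain $W/a^2=T^{1+o(1)}$.

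### 4.1 Revising Past Gradients

Assume throughout that $T$ is large. Put
$$k=\lceil(\ln T)^{1/5}\rceil,\quad m=\lceil(T+2)^{1/k}\rceil,\quad N=m^k,\quad \lambda=\ln N,\quad \eta=\lambda^{-2k},\quad \delta=\eta/m,$$
$$\Omega_j=(2\lambda^2/\eta)^{k-j},\qquad \Gamma=\Omega_0/\delta,\qquad K=11^k\Gamma,\qquad W=50k\Gamma K\lambda^{2k}N,$$
$$c_0=1,\qquad a_j=\eta c_{j-1}/64,\qquad c_j=\eta a_j/(8\Omega_0),\qquad a=a_k .$$
Then $T+2\le N\le2T$. Since $\ln m=O((\ln T)^{4/5})$ and $\ln(\Omega_0/a)=O(k^3\ln\lambda)$, a suitable $C_0$ gives
$$a^2/(48^3W)\ge\varepsilon_T. \tag{3}$$

A *block* of level $j$ is a set of rounds $\{rm^j+1,\dots,(r+1)m^j\}\subseteq\{1,\dots,N\}$. The blocks form an $m$-ary tree with at most $2N$ nodes, whose leaves are the rounds. We traverse it from left to right, *opening* each block before its children and *closing* it after them. The root is always open.

We first describe a single coordinate. It has the following independent random variables:

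- For each non-root block $C$, a *threshold* $\theta_C$, uniform on $\{1,\dots,\lceil4m/\lambda\rceil\}/(4m)$.
- For each non-leaf block $B$, two *amplitudes* $u_B^+,u_B^-$, uniform on $\{1,\dots,N\}/(2N)$.
- For each non-root block $C$, a *coin* $\xi_C$, equal to $1$ with probability $1-\delta$ and to $1-1/\delta$ otherwise.

Thresholds and amplitudes are drawn at the start, and $\xi_C$ is drawn when $C$ is closed. We have $\mathbb E\xi_C=0$ and $\mathbb E|\xi_C|\le2$. Moreover,
$$\mathbb E\,\theta_C^{-1}\le\lambda^2,\qquad \mathbb P(\theta_C\le\varphi)\le\lambda\varphi,\qquad \mathbb P(\theta_C\le\varphi)\ge\min\{1,\lambda\varphi/4\}\ \text{ if }\varphi\ge\tfrac1{4m}. \tag{4}$$

A *state* $z$ stores three numbers $(\varphi_D,\psi_D,y_D)$ for each closed block $D$. Its gradient entry is $g(z)=\sum_D\xi_Dy_D$. For open blocks, the same symbols denote functions of $z$. Set $\psi_{\rm root}=1$. For an open block $C$ of level $j$ with parent $B$, set
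$$\varphi_C=\psi_B-\sum_{D\text{ child of }B}\varphi_D,\qquad \psi_C=\min\Big\{1,\ \frac{\varphi_C}{\theta_C},\ \Omega_j-\sum_{\operatorname{lev}D=j}\psi_D\Big\},$$
$$S_C=\sum_{\operatorname{lev}D<j}\xi_Dy_D,\qquad M_C=a+\sum_{\operatorname{lev}D\ge j}c_{\operatorname{lev}D}\,|\xi_D|\,\psi_D,$$
$$P_C^\pm=\min\big\{(\pm S_C-M_C-\Gamma(1-\psi_C))_+,\ c_j\psi_C\big\},\qquad y_C=u_B^-P_C^--u_B^+P_C^+ .$$
All sums run over closed blocks. If $C$ is a leaf, we instead take $P_C^-=\psi_C$ and $P_C^+=0$.

A state is *valid* if it meets three conditions:

- Closed blocks satisfy $\varphi_D,\psi_D\in[0,1]$ and $|y_D|\le c_{\operatorname{lev}D}\psi_D/2$.
- For each $j$, the closed blocks of level $j$ satisfy $\sum\psi_D\le\Omega_j$.
- Open non-root blocks satisfy $\varphi_C\ge0$.

The adversary keeps a list of states $z_0,z_1,\dots$, called *records*, and we write $g_i=g(z_i)$. Initially the list holds only $z_0$, which is always zero. Two operations change it.

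- **Mixing.** While a leaf is open, append $\sum_i\pi_iz_i$ for some probability vector $\pi$.
- **Closing $C$.** Each record $i\ge1$ stores its current $(\varphi_C,\psi_C,y_C)$, so $g_i$ changes by $\xi_Cy_C(z_i)$. Record $0$ stores zeros.

Let $\operatorname{clip}_a$ denote the projection onto $[-a,a]$.

**Lemma 1.** *The valid states form a convex set, contain all records, and satisfy $|g(z)|\le\Gamma$. A record $i\ge1$ that exists when $C$ is opened has $\varphi_C=\psi_C=y_C=0$ from then on. Closing a non-leaf block, with any coin value $\xi\le1$, preserves every $\operatorname{clip}_a(g_i)$.*

In particular, the sign of a record is final once its own leaf has been closed.

### 4.2 Gradients Do Not Cancel

**Lemma 2.** *Fix any finite sequence of mixing operations with deterministic weights. At the end of the traversal, $\mathbb P(|g_i|<a)\le1/4$ for every $i\ge1$.*

### 4.3 The Cost of Convexity

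We control the revisions with a potential. It is built in the same way as control functions for compositions of differences of convex functions (Hartman, 1959). Write $\operatorname{Var}_\pi(g)=\sum_i\pi_ig_i^2-(\sum_i\pi_ig_i)^2$.

**Lemma 3.** *There are numbers $w_C\ge0$, depending only on the thresholds, with $\mathbb E\sum_Cw_C\le W/5$. At each stage there is also a continuous convex function $\Phi$ on the valid states, depending only on the variables drawn so far, such that*
$$J(\pi)=\textstyle\sum_i\pi_i\Phi(z_i)-\Phi\big(\sum_i\pi_iz_i\big)$$
*has the following properties.*

*(a) $J(\pi)\ge\frac12\operatorname{Var}_\pi(g)$.*

*(b) Opening $C$ increases $J(\pi)$ by at most $2w_C\pi_0$.*

*(c) Closing $C$ increases $J(\pi)$ by at most $2K\pi_0$ in expectation over $\xi_C$.*

Now take a finite set of coordinates $\omega$ with probability weights $\mu_\omega$, all using the same mixing weights. A bar denotes the $\mu$-average. For the function $F$ built below, norms and gradients refer to $\langle x,x'\rangle=\sum_\omega\mu_\omega x(\omega)x'(\omega)$.

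Each record $i\ge1$ also gets a point $x_i$, a value $f_i$, and a plane $p_i(x)=f_i+\langle g_i,x-x_i\rangle$. Record $0$ has the constant plane $p_0=f_0$, initially zero. The adversary maintains
$$V(\pi;x_n)\le f_n\quad\text{for all $\pi$ and all $n\ge1$},\qquad\text{where }V(\pi;x)=\textstyle\sum_i\pi_ip_i(x)+\bar J(\pi). \tag{5}$$
To *process* a point $x$, it mixes with a maximizer of $V(\cdot\,;x)$. The new record gets the point $x$ and the value $\max_\pi V(\pi;x)$, which is at least the current $f_0$.

**Lemma 4.** *Processing a point preserves (5).*

The adversary lowers $f_0$ by $2\bar w_C$ when it opens $C$, and by $2K$ when it closes $C$. By Lemma 3(b), opening preserves (5). The proofs of the two theorems handle closing in different ways. If $\sum_C\bar w_C\le2W/5$, the total decrease is at most $4W/5+4KN\le W$.

A last revision hides the minimizer. The interpolating function is of the standard kind (Taylor et al., 2017).

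**Lemma 5.** *Suppose (5) holds at the end, with $x_1=0$, $f_1\le0$, and $f_i\ge-W$ for all $i\ge0$. Put $r_i=\frac12(|g_i|-a/4)_+$ coordinatewise. Let $v$ have entries in $[-1,1]$ and satisfy, for all $i,n\ge1$,*
$$\langle vr_i,x_n\rangle=0,\qquad\langle v,g_i\rangle=0,\qquad\mu\{|g_i|\ge a/2,\ |v|=1\}\ge\tfrac12. \tag{6}$$
*Set $\hat g_i=g_i+vr_i$ and $R_0=48W/a$. Then there is a convex, $3$-smooth, $2\Gamma$-Lipschitz function $F$ such that, for all $i\ge1$,*
$$F(x_i)=f_i,\qquad\nabla F(x_i)=\hat g_i,\qquad\langle\hat g_i,v\rangle\ge a/16,\qquad\min F=F(-R_0v)=-2W.$$
*Moreover, $\operatorname{clip}_{a/4}(\hat g_i)=\operatorname{clip}_{a/4}(g_i)$.*

## 5 Conclusion

For smooth convex problems in high dimension, discarding gradient magnitudes costs the whole polynomial gain of acceleration. No use of memory, line search or coordinatewise adaptation recovers it. For sign-based methods, $\ell_\infty$-smoothness thus determines the optimal exponent even when separable smoothness holds. An adaptive method that beats this exponent must be using more than the signs.

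Two gaps remain. We do not know whether the factor $T^{o(1)}$ can be removed, and our estimate of it is meaningful only for very large $T$. For randomized methods, our proof needs bounded queries and a dimension far larger than a polynomial in $T$.

# Supplementary Material

## A Proofs

We prove Proposition 1, then the lemmas of Section 4, and finally the results of Section 3.

### A.1 Proofs for Section 2

**Proof of Proposition 1.** The iterates stay in the cube, and $-R\operatorname{sign}(\nabla f(x_t))$ minimizes the linearization of $f$ over it. Let $h_t$ be the error at $x_t$. Convexity and (1) give $h_{t+1}\le(1-\gamma_t)h_t+2LR^2\gamma_t^2$. Induction from $h_1\le2LR^2$ gives the claim. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 1.** By induction from the root, $\varphi_C$ and $\psi_C$ are concave in $z$ for every open $C$. Hence the valid set is convex. It contains $0$, where all open blocks have $\psi_C=1$.

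On a valid state, an open block of level $j$ has $\varphi_C,\psi_C\in[0,1]$ and $|y_C|\le c_j\psi_C/2$. The third term in the definition of $\psi_C$ keeps $\sum_{\operatorname{lev}D=j}\psi_D\le\Omega_j$ true when $C$ is included. So mixing and closing preserve validity. Summing over both closed and open non-root blocks,
$$\textstyle\sum_D|\xi_Dy_D|\le\sum_jc_j\Omega_j/(2\delta)\le\Gamma. \tag{7}$$

The values $\varphi_C,\psi_C$ depend only on closed blocks of level at least $\operatorname{lev}C$. For a given record, they therefore stay constant while $C$ is open.

Now open $C$, with parent $B$, and take an existing record $i\ge1$. If $C$ is the first child, then $B$ has just been opened, so $\psi_B=0$ by induction. (If $B$ is the root, no such record exists.) Otherwise the previous sibling has just been closed, so the stored $\varphi_D$ of the children of $B$ sum to $\psi_B$. In both cases $\varphi_C=0$, and hence $\psi_C=y_C=0$. In particular, opening preserves validity.

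Finally, let $C$ be a non-leaf block. We have $|g-S_C|\le M_C-a$. If $P_C^+>0$, then $P_C^-=0$ and $g\ge a+P_C^+$. For $\xi\le1$ we get $\xi y_C\ge-P_C^+/2$, so the entry stays above $a$. The case $P_C^->0$ is symmetric, and in the remaining case $y_C=0$. ∎

**Proof of Lemma 2.** Write $n\in C$ if record $n$ is created while $C$ is open. Write $\varphi_C(i),\psi_C(i),y_C(i)$ for the values finally stored in record $i$.

Records created before $C$ opens store zeros, and records created after $C$ closes are mixtures. So there are deterministic weights $H_C(i,n)\ge0$ with $\sum_{n\in C}H_C(i,n)\le1$ and
$$\varphi_C(i)=\sum_{n\in C}H_C(i,n)\varphi_C(n),\qquad y_C(i)=\sum_{n\in C}H_C(i,n)y_C(n).$$
For every non-leaf block $B$ and every $i\ge1$,
$$\textstyle\sum_{C\text{ child of }B}\varphi_C(i)=\psi_B(i). \tag{8}$$
Indeed, this holds when the last child closes, and later mixing preserves it.

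Let $\mathcal G_j$ be generated by the thresholds of levels at least $j$. The values $\psi$ of level $j$ and $\varphi$ of level $j-1$ are $\mathcal G_j$-measurable. Put $S_j(i)=\sum_{\operatorname{lev}D<j}\xi_Dy_D(i)$ and $\kappa_j=(28\lambda)^j\eta$. We prove by induction on $j\ge1$ that, for $B$ of level $j$ and $i\in B$,
$$\mathbb P\big(|S_j(i)|<a_j\mid\mathcal G_j\big)\le\kappa_j\qquad\text{on the event }\psi_B(i)=1. \tag{9}$$
At the root this is the lemma, since $S_k(i)=g_i$ and $\kappa_k=(28/\lambda)^k\le1/4$.

Condition on $\mathcal G_j$. For a child $C$ of $B$ and $n\in C$, let $P_C^\pm(n)$ be the values used when $C$ closes. Call $n$ *active* if $\theta_C\le\varphi_C(n)$, and *good* if $P_C^+(n)+P_C^-(n)=c_{j-1}$.

*Step 1: active records are usually good.* Condition also on $\theta_C$, with $n$ active. By (8), the values $\varphi_D(n)$ of level $j-1$ sum to at most $\Omega_j$. By (4), the sum of $\psi_D(n)$ over the earlier blocks of that level has mean at most $\lambda^2\Omega_j$. Since $\Omega_{j-1}-1\ge\lambda^2\Omega_j/\eta$, we have $\psi_C(n)=1$ except with probability $\eta$. For $j=1$, this makes $n$ good.

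For $j\ge2$, the value of $S_C$ at closing is $S_{j-1}(n)$, because later blocks store zeros in record $n$. Given $\psi_C(n)=1$, induction yields $|S_C|\ge a_{j-1}$ except with probability $\kappa_{j-1}$. Given all thresholds,
$$\mathbb E(M_C-a)\le4c_{j-1}\Omega_0=\eta a_{j-1}/2 .$$
So $M_C\le a+a_{j-1}/2$ except with probability $\eta$. Since $a\le c_{j-1}\le a_{j-1}/8$, these events give $|S_C|-M_C\ge c_{j-1}$. Thus an active record fails to be good with probability at most $\kappa_{j-1}+2\eta$.

*Step 2: active records carry enough weight.* Let
$$X=\textstyle\sum_{C}\sum_{n\in C}H_C(i,n)\mathbf 1\{n\text{ active}\},$$
where $C$ runs over the children of $B$. This is a sum of $m$ independent variables in $[0,1]$. By (8), $\sum_{C,n}H_C(i,n)\varphi_C(n)=1$, so $\mathbb EX\le\lambda$.

Terms with $\varphi_C(n)<1/(4m)$ contribute at most $1/4$ to the last sum. If terms with $\varphi_C(n)\ge4/\lambda$ contribute at least $1/4$, then $X\ge1/4$ surely, because these records are always active. Otherwise (4) gives $\mathbb EX\ge\lambda/8$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we then get
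$$\mathbb P(X<1/4)\le e^{1/4}\,\mathbb Ee^{-X}\le e^{1/4-\lambda/16}\le\eta .$$

By Step 1 and Markov's inequality, the active records that are not good have weight above $1/8$ with probability at most $8\lambda(\kappa_{j-1}+2\eta)$. Outside these two events, the numbers $Q^\pm=\sum_{C,n}H_C(i,n)P_C^\pm(n)$ satisfy $\max\{Q^+,Q^-\}\ge c_{j-1}/16$.

*Step 3: the amplitudes prevent cancellation.* Except with probability $m\delta=\eta$, all children of $B$ have coin $1$. In that case
$$S_j(i)=Z+u_B^-Q^--u_B^+Q^+,$$
where $Z$ collects the terms from blocks other than the children of $B$.

The values $\varphi,\psi,M$ involve no amplitudes. By induction on the level, $P_D^\pm$ involves only amplitudes of levels at most $\operatorname{lev}D$. Hence $Z$ and $Q^\pm$ do not depend on $u_B^\pm$. Condition on everything except the amplitude that multiplies the larger of $Q^\pm$. The event $|S_j(i)|<a_j$ confines this amplitude to an interval of length $32a_j/c_{j-1}=\eta/2$. That has probability at most $\eta+1/N\le2\eta$.

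The total failure probability is at most $8\lambda(\kappa_{j-1}+2\eta)+4\eta\le\kappa_j$. This proves (9). ∎

**Proof of Lemma 3.** For points $q_i$ and a probability vector $\pi$, write $\operatorname{gap}(h)=\sum_i\pi_ih(q_i)-h(\sum_i\pi_iq_i)$. Our points are pairs $(z,s)$ of a valid state and a real offset.

*Controlling one revision.* Let $C$ be an open non-root block of level $j$. Let $y_C(z,s)$ be $y_C$ with $S_C$ replaced by $S_C+s$. For $j\ge1$, define the affine functions $\ell^\pm=\pm(S_C+s)-M_C-\Gamma$ and set
$$h^\pm=(\ell^\pm+\Gamma\psi_C)_+,\qquad\tilde h^\pm=(\ell^\pm+(\Gamma-c_j)\psi_C)_+,$$
$$\rho_C=h^++h^-+\tilde h^++\tilde h^--4\Gamma\psi_C .$$
Then $P_C^\pm=h^\pm-\tilde h^\pm$. For a leaf, set $\rho_C=-\psi_C$.

Let $\Delta=-\operatorname{gap}(\psi_C)\ge0$. The positive part is convex and $1$-Lipschitz, so each of the four functions $h^\pm,\tilde h^\pm$ has gap at least $-\Gamma\Delta$. Therefore
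$$|\operatorname{gap}(P_C^\pm)|\le(\operatorname{gap}(h^\pm)+\Gamma\Delta)+(\operatorname{gap}(\tilde h^\pm)+\Gamma\Delta).$$
It follows that
$$|\operatorname{gap}(y_C)|\le\operatorname{gap}(\rho_C), \tag{10}$$
which is also immediate for leaves. At $s=0$, (7) gives $\ell^\pm\le0$, so $|\rho_C(z,0)|\le4\Gamma\psi_C$.

*The potential.* Let $\operatorname{Hub}$ be the convex $\Gamma$-Lipschitz function equal to $t^2/2$ on $[-\Gamma,\Gamma]$. Put $K_j=11^{k-j}\Gamma$. For open $C$ of level $j$ with parent $B$, define
$$\Phi_{\rm root}(z,s)=\operatorname{Hub}(g(z)+s),\qquad\Phi_C(z,s)=\mathbb E_\xi\,\Phi_B\big(z,s+\xi y_C(z,s)\big)+2K_{j+1}\rho_C(z,s),$$
where $\xi$ is a fresh coin. In $s$, the function $y_C$ is $1$-Lipschitz and $\rho_C$ is $4$-Lipschitz. By induction, $\Phi_C$ is Lipschitz in $s$ with constant $3K_{j+1}+8K_{j+1}=K_j$.

For non-root blocks, define from the leaves upward
$$w_C=\Big(5\Gamma K+\sum_{D\text{ child of }C}w_D\Big)\Big/\theta_C .$$
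By independence and (4), $\mathbb Ew_C\le10\Gamma K\lambda^{2(j+1)}m^j$ at level $j$. That level has $N/m^j$ blocks, so $\mathbb E\sum_Cw_C\le W/5$.

Let $\beta_B$ be the sum of $w_D$ over the children of $B$ that have not yet been opened. With $C$ the deepest open block, define
$$\Phi(z)=\Phi_C(z,0)-\sum_{B\text{ open}}\beta_B\psi_B(z).$$

*Convexity and (a).* Take any points $q_i=(z_i,s_i)$, and put $q_i'=(z_i,s_i+\xi y_C(q_i))$. The Lipschitz bound on $\Phi_B$ and (10) give
$$\operatorname{gap}_{q}(\Phi_C)-\mathbb E_\xi\operatorname{gap}_{q'}(\Phi_B)\ge-2K_{j+1}|\operatorname{gap}_q(y_C)|+2K_{j+1}\operatorname{gap}_q(\rho_C)\ge0. \tag{11}$$
Start from $s_i=0$ and iterate (11) up to the root. The resulting offsets $s_i$ have mean zero, and $|g(z_i)+s_i|\le\Gamma$ by the estimate (7). The terms $-\beta_B\psi_B$ are convex. Hence
$$\operatorname{gap}(\Phi)\ge\tfrac12\mathbb E\operatorname{Var}_\pi(g+s)\ge\tfrac12\operatorname{Var}_\pi(g).$$
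This holds for arbitrary valid states, so it proves both convexity and (a).

*(b).* Opening $C$, with parent $B$, adds $E+w_C\psi_B$ to $\Phi$, where
$$E(z)=\Phi_C(z,0)-\Phi_B(z,0)-\beta_C\psi_C(z).$$
The bounds on $y_C$ and $\rho_C$ give $|E|\le(5\Gamma K+\beta_C)\psi_C\le w_C\varphi_C$. Since $\psi_B-\varphi_C$ is linear, $J$ increases by $\operatorname{gap}(E+w_C\varphi_C)$. The function $E+w_C\varphi_C$ is nonnegative on valid states. It vanishes at all records $i\ge1$ by Lemma 1, and it is at most $2w_C$ at $z_0$. So its gap is at most $2w_C\pi_0$.

*(c).* At closing, $\beta_C=0$ and the other terms $\beta_B\psi_B$ do not change. If $z'$ is the state $z$ with the fields of $C$ stored, then $\Phi_B(z',0)=\Phi_B(z,\xi_Cy_C)$. Thus, if record $0$ stored its computed values, (11) would show that $J$ does not increase in expectation. Storing zeros instead changes the offset of record $0$ by at most $|\xi_C|$, and that of the mixture by at most $\pi_0|\xi_C|$. This adds at most $4K_{j+1}\pi_0\le2K\pi_0$ in expectation. ∎

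**Proof of Lemma 4.** Let $\pi^\star$ be the maximizer. The new plane is $\sum_i\pi_i^\star p_i+\bar J(\pi^\star)$. Given weights $\pi$ on the enlarged list, let $\tilde\pi$ redistribute the weight $\pi_{\rm new}$ according to $\pi^\star$. Both weight vectors give the same mixed state, so $J(\tilde\pi)=J(\pi)+\pi_{\rm new}J(\pi^\star)$. Hence $V(\pi;\cdot)=V(\tilde\pi;\cdot)$, and the function $\max_\pi V(\pi;\cdot)$ is unchanged. ∎

**Proof of Lemma 5.** The clipping identity is immediate, and (6) gives $\langle\hat g_i,v\rangle=\langle v^2,r_i\rangle\ge a/16$. Put $\hat p_i(x)=f_i+\langle\hat g_i,x-x_i\rangle$ for $i\ge1$, along with $\hat p_0=-2W$ and $\hat g_0=0$. Define
$$F(x)=\max_\pi\Big\{\sum_i\pi_i\big(\hat p_i(x)+\tfrac16\|\hat g_i\|^2\big)-\tfrac16\Big\|\sum_i\pi_i\hat g_i\Big\|^2\Big\}.$$
This is the conjugate of a $\frac13$-strongly convex function. So $F$ is convex and $3$-smooth, with gradient $\sum_i\pi_i\hat g_i$ for any maximizer $\pi$. It is $2\Gamma$-Lipschitz because $|\hat g_i|\le\frac32\Gamma$.

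In each coordinate, the map $g\mapsto\hat g$ is $\frac32$-Lipschitz. Therefore $\frac16\operatorname{Var}_\pi(\hat g)\le\frac12\operatorname{Var}_\pi(g)\le J(\pi)$. By (6), $\hat p_i(x_n)\le p_i(x_n)$ for all $i\ge0$. Hence (5) shows that the $n$-th vertex is a maximizer at $x_n$. This gives the stated values and gradients.

For $i\ge1$, we have $\hat p_i(0)\le F(0)=f_1\le0$ and $\frac16\|\hat g_i\|^2\le\Gamma^2\le W$. So
$$\hat p_i(-R_0v)+\tfrac16\|\hat g_i\|^2\le-R_0a/16+W=-2W .$$
Thus $F(-R_0v)\le-2W$. The vertex $0$ gives $F\ge-2W$ everywhere. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 1.** We use a resisting oracle (Nemirovski & Yudin, 1983) with uniform weights on $d$ coordinates. The final function will be
$$f(x)=\frac{LR^2}{3R_0^2}\,F(R_0x/R).$$
The scale factors are fixed in advance, so we may regard the method as querying $F$. We process one point per round: first $0$, then the $T$ queries, then the output, and then $0$ again until round $N$. The answer in round $t$ is computed from $f_t$ and $g_t$ just after leaf $t$ is closed. The adversary is randomized, and it suffices that it succeeds with positive probability.

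Split the coordinates into $G=\lfloor d/(100N^3)\rfloor$ groups of size $100N^3$. Draw thresholds and amplitudes independently for each coordinate. By Markov's inequality, $\sum_C\bar w_C\le2W/5$ with probability at least $1/2$.

Some coordinates will be *frozen*, and the others are *live*. A frozen coordinate keeps only its entries $g_i$, takes part only in mixing, and has $\Phi=g^2/2$. The proofs of Lemmas 4 and 5 apply unchanged. Coordinates outside the groups are frozen at zero from the start.

*Step 1: closing a block.* We round to a vertex of a polytope, as in Beck & Fiala (1981). For a live coordinate $\omega$, let $J_\omega^0$ and $J_\omega^1$ be the functions $J$ after closing $C$ with coin $1$ and coin $1-1/\delta$. For a frozen coordinate, let both equal its current $J$.

Lower $f_0$ by $2K$. By (5) and Lemma 3(c), for each $n\ge1$,
$$(1-\delta)\bar J^0(\pi)+\delta\bar J^1(\pi)\le f_n-\textstyle\sum_i\pi_ip_i(x_n). \tag{12}$$
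Both sides vanish at the $n$-th vertex, so the right side gives a supergradient of the left side there. All $J_\omega^b$ are concave and have the same domain, the simplex. The superdifferential of their sum is therefore the sum of their superdifferentials (Rockafellar, 1970, Theorem 23.8). This yields affine functions $A_{\omega,n}^b\ge J_\omega^b$ such that $(1-\delta)\bar A_n^0+\delta\bar A_n^1$ equals the right side of (12).

In each group, consider numbers $q_\omega\in[0,1]$ for the live coordinates, and put $\xi(\omega)=1-q_\omega/\delta$. Require that the group sums of the following quantities keep the values they have at $q\equiv\delta$:

1. $\xi(\omega)\,y_C(z_i(\omega))\,x_n(\omega)$, for all $i,n\ge1$.
2. $\xi(\omega)\,y_C(z_i(\omega))\operatorname{sign}g_i(\omega)$, for all $i\ge1$.
3. $(1-q_\omega)A_{\omega,n}^0+q_\omega A_{\omega,n}^1$, at each vertex of the simplex and for all $n\ge1$.

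These are at most $3N^2$ linear equations. Every vertex of the resulting polytope thus has at most $3N^2$ fractional entries. Independently across groups, draw a random vertex whose mean is the feasible point $q\equiv\delta$. Close $C$ with the coins $\xi(\omega)$, and then freeze the coordinates with fractional $q_\omega$.

On the coordinates just updated, the new $J_\omega$ is at most $(1-q_\omega)J_\omega^0+q_\omega J_\omega^1$. For newly frozen ones, this follows from Lemma 3(a) and the convexity of $\operatorname{Var}_\pi(g)$ in $g$. The first family of equations preserves all $p_i(x_n)$, and the third then gives (5). Lemma 1 preserves all reported signs, and the second family preserves all reported $\ell_1$-norms. In total, at most $2N\cdot3N^2$ coordinates per group are frozen, which is $6\%$.

*Step 2: adaptive mixing weights.* At each closing, give every grouped coordinate a *shadow coin*. It equals $1-1/\delta$ with probability $q_\omega$, and $1$ otherwise, independently across coordinates given $q$. For coordinates frozen earlier we use $q_\omega=\delta$. Given the past, each shadow coin has the law from Section 4.1, and different groups are independent. On coordinates that stay live, the shadow coins are the actual coins.

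Fix a sequence $\Pi$ of mixing weights and a record $i\ge1$. Let $Y$ be the fraction of grouped coordinates on which the recursion of Section 4.1, run with $\Pi$ and the shadow coins, ends with $|g_i|<a$.

At each stage, replace every indicator in $Y$ by its probability under fresh independent draws of the remaining variables. This gives a martingale that ends at $Y$ and, by Lemma 2, starts at a value at most $1/4$. It has at most $2N+1$ steps. Each increment is an average of $G$ conditionally independent centered variables, each with range at most $1$. Hoeffding's lemma gives
$$\mathbb P(Y>3/8)\le\exp\Big(-\frac{G}{32(2N+1)}\Big)\le e^{-cN^4}$$
for an absolute constant $c>0$, since $d\ge T^8$ and $N\le2T$.

Each closing is an $N^{O(1)}$-Lipschitz map of the state in the maximum norm, because $(8m)^k$ and $\Gamma$ are $N^{O(1)}$. State entries lie in $[-1,1]$, so each mixing adds an error of at most the $\ell_1$-change in its weights. Hence $g_i$ is $N^{O(N)}$-Lipschitz in $\Pi$, which has at most $N^2$ entries. There is therefore a fixed net of $e^{O(N^3\ln N)}$ sequences that approximates every $g_i$ to within $a/2$.

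A union bound covers the net and all $i$. With probability $1-o(1)$, every actual record $i\ge1$ then has $|g_i|\ge a/2$ on at least a fraction $5/8-0.06$ of the grouped coordinates. Fix an outcome where this and the bound on $\sum_C\bar w_C$ both hold.

*Step 3: the function.* Choose a vertex $v$ of the polytope in $[-1,1]^d$ defined by the equations in (6) and by $\langle vr_i,\operatorname{sign}g_i\rangle=0$ for all $i$. This polytope contains $0$. All but $3N^2$ entries of $v$ are $\pm1$, so the last condition in (6) holds too.

Lemma 5 gives a function $F$ that agrees with every reported value, sign vector and norm. At the output, its error is at least $W$ and the average absolute entry of its gradient is at least $a/16$. Also $F(0)-\min F\le2W$.

The rescaled function $f$ satisfies (1) with $l_i=L/d$ and has the minimizer $-Rv$. Its error at $\hat x$ is at least $LR^2W/(3R_0^2)$. Furthermore,
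$$\frac{\|\nabla f(\hat x)\|_1^2}{L\,(f(0)-\min f)}\ge\frac{(a/16)^2}{6W}.$$
Both claims now follow from (3). ∎

**Proof of Theorem 2.** Put $Q=2R_0$ and $\gamma=W/(8Q)<a/4$. Fix a small $\epsilon>0$.

*Step 1: a function independent of the method.* As coordinates, take the finite set $\mathcal O$ of all outcomes of the thresholds, amplitudes, coins, and an independent fair sign $v$. Let $\mu$ be their law and $\mu_*=\min_\omega\mu_\omega$. Let $\mathcal F_t$ be generated by the thresholds, the amplitudes, and the coins of blocks that end by round $t$.

In round $t$, process all points of a finite $\epsilon$-net of the $\mathcal F_{t-1}$-measurable vectors with entries in $[-2Q,2Q]$. Begin round $1$ with the point $0$.

When $C$ is closed, $\xi_C$ is independent under $\mu$ of everything used so far. So all $p_i(x_n)$ are unchanged, and Lemma 3(c) preserves (5). We also have $\sum_C\bar w_C\le W/5$. The independence of $v$ and Lemma 2 give (6). Lemma 5 now yields $F$. By Lemma 1, $\operatorname{clip}_{a/4}(\hat g_i)$ is $\mathcal F_t$-measurable for each record $i$ of round $t$.

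*Step 2: embedding.* Draw independent types $\omega_1,\dots,\omega_d$ from $\mu$. Define
$$(Ax)(\omega)=\frac1{d\mu_\omega}\sum_{\nu:\,\omega_\nu=\omega}x_\nu,\qquad\zeta_\nu=\gamma\Big(\frac{2\nu}d-1\Big),\qquad f(x)=F(Ax)+\frac1d\sum_\nu\zeta_\nu x_\nu .$$
Then $d\,\partial_\nu f(x)=\nabla F(Ax)(\omega_\nu)+\zeta_\nu$.

With probability tending to one as $d\to\infty$, every type occurs between $d\mu_\omega/2$ and $2d\mu_\omega$ times. On this event $\|Ax\|^2\le2\|x\|_2^2/d$, so $f$ satisfies (1) with $l_i=6/d$. Also, some $x^\circ\in[-Q,Q]^d$ has $Ax^\circ=-R_0v$, and so $f(x^\circ)\le-2W+W/8$. By rescaling, we may assume that $L=6$ and $R=Q$.

*Step 3: counting transcripts.* Fix the method's random seed and treat its output as query $T+1$. Let $\mathcal A_t$ be the list of $\mathcal F_t$-atoms that contain $\omega_1,\dots,\omega_d$. We construct sets $\mathcal T_t$ of at most $e^{b_td}$ transcripts, determined by $\mathcal A_t$, which contain the true transcript of the first $t$ queries with probability tending to one. Start with the empty transcript and $b_0=0$.

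Condition on $\mathcal A_{t-1}$. The types remain independent. Each transcript in $\mathcal T_{t-1}$ determines a query $x$ and an $\mathcal F_{t-1}$-measurable vector $\tilde x=\mathbb E[Ax\mid\mathcal A_{t-1}]$. On the event of Step 2, the entries of $\tilde x$ lie in $[-2Q,2Q]$. Put $\tau_t=(Q/\mu_*)\sqrt{b_{t-1}+\epsilon}$. By Hoeffding's inequality, $\|Ax-\tilde x\|\le\tau_t$ for all these queries, except with probability at most
$$2|\mathcal O|\,e^{b_{t-1}d}\,e^{-2(b_{t-1}+\epsilon)d}\to0 .$$

Let $i$ be the record of round $t$ whose point is nearest to $\tilde x$. Then $\|Ax-x_i\|\le\epsilon+\tau_t$. By smoothness, each entry of $\nabla F(Ax)-\hat g_i$ has magnitude at most $\sigma_t=3(\epsilon+\tau_t)/\sqrt{\mu_*}$.

Therefore $\partial_\nu f(x)$ has the sign of $\operatorname{clip}_{a/4}(\hat g_i(\omega_\nu))+\zeta_\nu$, unless that number lies in $[-\sigma_t,\sigma_t]$. These numbers are determined by $\mathcal A_t$ and the earlier transcript. Since the $\zeta_\nu$ are equally spaced, at most $|\mathcal O|(\sigma_td/\gamma+1)$ coordinates are exceptional.

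Form $\mathcal T_t$ by extending each transcript with the predicted signs, with all choices on the exceptional coordinates, and with all messages. For large $d$ we may take $b_t=b_{t-1}+2|\mathcal O|\sigma_t/\gamma$.

*Step 4: the error.* The quantities $\mathcal O,\mu_*,Q,\gamma$ do not depend on $\epsilon$. By induction, $b_t$ and $\tau_t$ tend to zero with $\epsilon$. Choose $\epsilon$ so that $2\Gamma(\epsilon+\tau_{T+1})\le W/4$, and then let $d$ grow. With probability tending to one, uniformly in the seed and the method, $A\hat x$ lies within $\epsilon+\tau_{T+1}$ of a record's point. Then $f(\hat x)\ge-W-W/4-W/8$, and
$$f(\hat x)-f(x^\circ)\ge\frac W2=\frac{a^2}{48^3W}\cdot6Q^2\ge\varepsilon_TLR^2 .$$
Averaging over the seed gives one choice of types that satisfies the event of Step 2 and for which this bound holds with probability at least $0.9$. ∎

**Proof of Corollary 1.** For (a), apply Theorem 1 with $L=dL_2$ and $R=R_2/\sqrt d$. For (b), use the function $X\mapsto f(X_{11},\dots,X_{dd})$. It is $(L/d)$-smooth in the Frobenius norm and is minimized at $\operatorname{diag}(x^\star)$. Its gradient is $\operatorname{diag}(\nabla f)$, which has nuclear norm $\|\nabla f\|_1$ and factor $UV^\top=\operatorname{diag}(\operatorname{sign}\nabla f)$. A sign-based method can therefore simulate the matrix method, and Theorem 1 applies. ∎
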